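\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\HH}{\mathcal H}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\PROB}{\mathbb P}
\newcommand{\EXP}{\mathbb E}
\newcommand{\IND}{\mathbb I}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\title{Universal consistency of $k$-means prototype rules in Hilbert spaces:
a sharp threshold at $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the classification rule that clusters the training features by
$k$-means and takes a majority vote in each Voronoi cell. The features lie in a
separable Hilbert space and have a finite second moment. With randomly sampled
prototypes in place of the cluster means, the rule is known to be universally
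consistent whenever the number of prototypes tends to infinity and is $o(n)$.
We show that in infinite dimension the $k$-means rule is not universally
consistent for any prescribed sequence $k_n$. We then let the data choose $k$,
by adding a penalty $\lambda_n$ per cluster to the sum of squares. Our main
result is that this rule is universally consistent if and only if
$\lambda_n/n\to0$ and $\liminf\lambda_n/\sqrt n>0$. The proof rests on a
dimension-free stability inequality for optimal clusterings.

In $\R^d$, and more generally on countable unions of doubling sets, we show that
$k_n\to\infty$ and $k_n/n\to0$ suffice. In $\R^d$ the penalty $\lambda_n=1$
gives the minimax rates under the Lipschitz and margin conditions, both with and
without the strong density condition.
\end{abstract}

\section{Introduction}

Let $\HH$ be a real separable Hilbert space. The feature $X$ takes values in
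$\HH$, and its label $Y$ takes values in $\Y=\{1,\dots,M\}$, where $M\ge2$.
Write $\nu$ for the distribution of $(X,Y)$, $\mu$ for that of $X$, and
$P_y(x)=\PROB\{Y=y\mid X=x\}$. A decision function $g:\HH\to\Y$ has error
probability
\[
L(g)=\PROB\{g(X)\ne Y\}.
\]
Its smallest value $L^*$ is attained by $g^*(x)=\arg\max_yP_y(x)$.

A rule $g_n$ is built from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of
$(X,Y)$. It is \emph{weakly consistent} for $\nu$ if $\EXP\{L(g_n)\}\to L^*$,
and \emph{strongly consistent} if $L(g_n)\to L^*$ almost surely. Since our rules
minimize a sum of squares, we call a rule \emph{universally} consistent if it is
consistent for every $\nu$ with
\begin{equation}\label{eq:moment}
\EXP\nrm X^2<\infty .
\end{equation}

The $k$-nearest neighbor rule is universally consistent in $\R^d$
\citep{Stone}, but it can fail in infinite dimension \citep{CG}. Prototype rules
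overcome this failure. Such a rule selects finitely many nuclei and takes a
majority vote in each of their Voronoi cells. \citet{HKSW} proved that OptiNet,
whose nuclei form a net of the sample, is consistent for every distribution on
every separable metric space. \citet{GW} obtained the same conclusion for the
much simpler rule Proto-NN. Its nuclei are $m_n$ further independent copies of
$X$, and any sequence with $m_n\to\infty$ and $m_n/n\to0$ works. Rates for
Proto-NN have since been derived by \citet{GKW} and \citet{BPS}.

The classical way to choose nuclei is to fit them to the sample by $k$-means.
Neither consistency argument covers this choice. The argument for Proto-NN needs
nuclei that are independent of the voters. The argument for OptiNet needs nuclei
that are determined by a small part of the sample, whereas the cluster means
depend on all of it.

The closest earlier result is due to \citet{LN}; see also
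\citet[Chapter~21]{DGL}. They proved that the $k$-means rule is strongly
consistent for bounded $X$ in $\R^d$ if $k_n\to\infty$ and
$k_n^2\log n/n\to0$. Counting Voronoi partitions as in \citet{IKI} relaxes the
second condition to $k_n\log n/n\to0$, but such counting gives nothing in
infinite dimension. The \emph{distortion} of $k$-means is better understood. It
is consistent \citep{Pollard} and obeys dimension-free bounds in Hilbert spaces
\citep{BDL}. One might therefore expect a slowly growing $k_n$ to be safe for
classification as well.

This paper determines when $k$-means classification is universally consistent in
infinite dimension. No prescribed sequence $k_n$ works, however slowly it grows
(Theorem~\ref{thm:fixed}). Consistency is restored by prescribing the price
$\lambda_n$ of a cluster instead of the number of clusters, exactly when this
price is $o(n)$ and at least of order $\sqrt n$ (Theorem~\ref{thm:main}). In
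finite dimension the conditions of Proto-NN suffice, with no logarithmic factor
(Theorem~\ref{thm:doubling}). Section~\ref{sec:rates} gives rates of
convergence, and the remaining sections contain the proofs.

As in the work on $k$-means cited above, we study exact minimizers of the
empirical criterion. We make no claim about the local minima found by Lloyd's
algorithm.

\section{Universal consistency of the $k$-means rules}

For a finite nonempty set $C\subset\HH$, put
\[
W(C)=\sum_{i=1}^n\min_{c\in C}\nrm{X_i-c}^2 .
\]
The \emph{$k$-means rule} uses a set $C$ that minimizes $W(C)$ subject to
$|C|\le k_n$. The \emph{penalized $k$-means rule} uses a set that minimizes
\[
\Phi(C)=W(C)+\lambda_n|C|,\qquad \lambda_n>0,
\]
which is the DP-means criterion of \citet{KJ}. A minimizer of $\Phi$ is an
optimal $k$-means solution for a value of $k$ chosen by the data. The sequences
$k_n$ and $\lambda_n$ are deterministic. If there are several minimizers, any
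measurable choice based on $X_1,\dots,X_n$ is allowed.

In both cases we form the Voronoi cells, break ties by indices, and delete the
nuclei whose cells contain no sample point. Let $c_1,\dots,c_k$ be the remaining
nuclei and $A_1,\dots,A_k$ their cells. The \emph{clusters} are
$I_j=\{i:X_i\in A_j\}$, with sizes $n_j$. Define
\[
\tilde P_{n,y}(x)=\frac1{n_j}\sum_{i\in I_j}\IND_{\{Y_i=y\}}\quad(x\in A_j),
\qquad g_n(x)=\arg\max_{y\in\Y}\tilde P_{n,y}(x).
\]

\begin{theorem}\label{thm:main}
Let $\HH$ be infinite-dimensional. For the penalized $k$-means rule, the
following are equivalent:
\begin{enumerate}
\item[(i)] the rule is universally weakly consistent;
\item[(ii)] the rule is universally strongly consistent;
\item[(iii)] $\lambda_n/n\to0$ and $\liminf_n\lambda_n/\sqrt n>0$.
\end{enumerate}
If \textup{(iii)} fails, then weak consistency fails for a compactly supported
distribution with $L^*=0$.
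\end{theorem}

For example, $\lambda_n=\sqrt n$ gives a universally consistent rule, and the
proof shows that it stores $o(\sqrt n)$ prototypes almost surely. Their number
cannot be fixed in advance.

\begin{theorem}\label{thm:fixed}
Let $\HH$ be infinite-dimensional. There is no sequence $k_n$ for which the
$k$-means rule is universally weakly consistent. If $k_n\to\infty$, then for
every $\delta>0$ there is a compactly supported distribution with $L^*=0$ and
\[
\limsup_{n\to\infty}\EXP\{L(g_n)\}\ge1-\delta .
\]
\end{theorem}

The argument of \citet{GW} applies to $k$-means nuclei that are fitted to an
independent unlabeled sample. They introduce the second sample to simplify the
analysis. Theorem~\ref{thm:fixed} shows that it cannot be dropped when the
nuclei are a prescribed number of cluster means.

The following heuristic explains the threshold. The mean of $s$ points has a
squared sampling error of order $1/s$. In high dimension this error is added to
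the squared distance from a new point, which may then prefer the nucleus of a
larger, wrong cluster. This bias is familiar for centroid classifiers
\citep{CH}. Under the penalty $\lambda$, the clusters that matter have
$s\ge\lambda$. Optimality separates most sample points from all competing nuclei
by a gap of order $\lambda/n$ in squared distance. The gap dominates the bias
when $\lambda^2$ is at least of order $n$.

The obstruction disappears when the data have finite intrinsic dimension. Let
$S_{x,r}$ be the closed ball with center $x$ and radius $r$. A Borel set
$K\subset\HH$ is \emph{doubling}, with constant $\Lambda$, if every set
$K\cap S_{x,r}$ can be covered by $\Lambda$ sets of diameter at most $r/8$.
Every finite-dimensional subspace is doubling.

\begin{theorem}\label{thm:doubling}
Assume \eqref{eq:moment}, and let $\mu$ be concentrated on a countable union of
doubling sets. The $k$-means rule is strongly consistent if $k_n\to\infty$ and
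$k_n/n\to0$. The penalized rule is strongly consistent if $\lambda_n\ge1$ and
$\lambda_n/n\to0$.
\end{theorem}

Thus, under the conditions of Proto-NN, the $k$-means rule is universally
consistent in $\HH$ if and only if $\HH$ is finite-dimensional.

The theorems also cover kernel $k$-means. A bounded injective Borel feature map
$\phi$ from a complete separable metric space into $\HH$ preserves $L^*$, and
$\phi(X)$ satisfies \eqref{eq:moment}. Penalized kernel $k$-means with
$\lambda_n=\sqrt n$ is therefore strongly consistent for every distribution on
that space. For the Gaussian and Laplace kernels on $\R^d$, the distance
$\nrm{\phi(x)-\phi(z)}$ is comparable on bounded sets to a power of
$\nrm{x-z}$. Bounded sets then have doubling images, so
Theorem~\ref{thm:doubling} applies to every distribution on $\R^d$.

\section{Rates of convergence}\label{sec:rates}

Let $\Delta(x)$ be the smallest positive number among the differences
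$P_{g^*(x)}(x)-P_y(x)$, with $\Delta(x)=\infty$ if there is none. The
\emph{margin condition} with exponent $\alpha>0$ states that
\begin{equation}\label{eq:margin}
\PROB\{\Delta(X)\le t\}\le c^*t^\alpha,\qquad t>0 .
\end{equation}
For $M=2$ this is the condition of \citet{AT}. For general $M$ it follows from
the condition used by \citet{GW}. The marginal distribution enters through the
radius
\[
\eps_n(x)=\inf\{r>0:\ nr^2\mu(S_{x,r})\ge1\},
\]
at which the bias and the standard deviation of a local average are balanced.

\begin{theorem}\label{thm:rate}
Let $\mu$ be concentrated on a doubling set with constant $\Lambda$. Assume that
each $P_y$ is Lipschitz continuous and that \eqref{eq:margin} holds. Then the
penalized rule with $\lambda_n=1$ satisfies, for every $n$,
\[
\EXP\{L(g_n)\}-L^*\le C\inf_{0<\tau\le1}
\Big(\tau^{1+\alpha}+\EXP\big\{\min(\eps_n(X),1)\,
\IND_{\{\eps_n(X)>\tau\}}\big\}\Big),
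\]
where $C$ depends only on $\Lambda$, $M$, $\alpha$, $c^*$ and the Lipschitz
constant.
\end{theorem}

\paragraph{Rates in $\R^d$.}
Under the strong density condition, $\mu(S_{x,r})\ge cr^d$ for $r\le1$ and $x$
in the support. Then $\eps_n=O(n^{-1/(2+d)})$ on the support, and the rate is
\[
n^{-\frac{1+\alpha}{2+d}} .
\]
If we only know that $X$ is bounded, covering the support by sets of diameter
$t\le1$ gives $\PROB\{\eps_n(X)>t\}=O(1/(nt^{2+d}))$. The rate is then
\[
n^{-\frac{1+\alpha}{2+\alpha+d}} .
\]
Both rates match the minimax lower bounds of \citet{AT}, the first one for
$\alpha\le d$. In the second setting, \citet{KK} obtained the exponent
$(1+\alpha)/(3+\alpha+d)$ for cubic partitions. Adaptation to the local mass is
known for nearest neighbor methods with a variable number of neighbors
\citep{Kpotufe,ZL}. Here it comes from the $k$-means criterion itself, with no
knowledge of $\mu$, $d$ or $\alpha$. Comparing $\Phi$ with its value on a grid
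shows that, for bounded $X$, the rule stores $O(n^{d/(2+d)})$ prototypes. This
is the order used by the hybrid rule of \citet{GW}.

\section{Proofs of universal consistency}\label{sec:pos}

We write $\lambda=\lambda_n$, and $W$ and $\Phi$ for the values at the chosen
minimizer. If the points $X_i$, $i\in I$, have mean $c$, then for every $z$,
\begin{equation}\label{eq:mean}
\sum_{i\in I}\nrm{X_i-z}^2=\sum_{i\in I}\nrm{X_i-c}^2
+\frac1{|I|}\Big\|\sum_{i\in I}(X_i-z)\Big\|^2 .
\end{equation}
Both criteria can therefore be minimized over the finitely many partitions of
$\{1,\dots,n\}$, with each part represented by its mean. The clusters form an
optimal partition, and $c_j$ is the mean of cluster $j$. For either rule, no
assignment of the sample to at most $k$ points has a sum of squares below $W$.

For the penalized rule, adding a nucleus lowers $W$ by at most $\lambda$.
Deleting $c_l$ and assigning its cluster to $c_j$ shows, by \eqref{eq:mean},
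that
\begin{equation}\label{eq:sep}
\nrm{c_j-c_l}^2\ge\lambda/n_l,\qquad j\ne l .
\end{equation}

Let $L_n(g)=n^{-1}\sum_i\IND_{\{g(X_i)\ne Y_i\}}$ be the empirical error.

\begin{lemma}\label{lem:emp}
Assume \eqref{eq:moment}. If $k_n\to\infty$, then $W/n\to0$ a.s.\ for the
$k$-means rule. If $\lambda_n/n\to0$, then $\Phi/n\to0$ a.s.\ for the penalized
rule. In both cases, $\limsup_nL_n(g_n)\le L^*$ a.s.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:emp}.}
By separability and dominated convergence, a suitable finite set $C_0$ makes
$\EXP\min_{c\in C_0}\nrm{X-c}^2$ as small as we wish. The first two claims
follow by comparing with $C_0$ and using the strong law of large numbers.

Given $\delta>0$, choose compact sets $F_y\subset\{g^*=y\}$ of total mass at
least $1-\delta$. They are at least $2\eta$ apart for some $\eta>0$. Give each
cell the label of the set $F_y$ nearest to its nucleus. This labeling agrees
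with $g^*$ at every $X_i\in\bigcup_yF_y$ whose distance to its nucleus is less
than $\eta$. The majority vote minimizes $L_n$ among all labelings of the cells,
so
\[
L_n(g_n)\le L_n(g^*)+\frac1n\#\Big\{i:X_i\notin\bigcup_yF_y\Big\}
+\frac W{n\eta^2}.
\]
The right side has limit at most $L^*+\delta$ a.s. \qed

\medskip
It remains to bound $L(g_n)-L_n(g_n)$. The main tool is the next lemma, which
says that perturbing the nuclei changes the cell of few sample points. Stability
of $k$-means solutions is known under separation assumptions on the data
\citep{ORSS}. The lemma holds for every data set, in every dimension.

\begin{lemma}\label{lem:stab}
Consider a minimizer of $\Phi$. For $1\le j\le k$, let $c_j',c_j''\in\HH$ and
\[
e_j\ge n_j\max\big(\nrm{c_j'-c_j}^2,\nrm{c_j''-c_j}^2\big),\qquad E=\sum_je_j .
\]
Call $l\ne j$ a \emph{rival} of the index $i\in I_j$ if
\[
\nrm{X_i-c_l''}^2\le\nrm{X_i-c_j'}^2+e_l/n_l .
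\]
Then, for every integer $q\ge1$,
\[
\#\{i:\ i\text{ has at least $q$ rivals}\}\le400\,n\sqrt{\frac E{\lambda q}} .
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:stab}.}
Put $z=E/(\lambda q)$. We may assume $z\le1/64$. Call a rival $l$ of $i\in I_j$
\emph{proper} if
\[
e_l\le\lambda/16\qquad\text{and}\qquad e_j/n_j\le\lambda/(16n_l).
\]
At most $16E/\lambda\le q/4$ values of $l$ violate the first condition. Since
$\sum_ln_l=n$, at most $16ne_j/(\lambda n_j)$ violate the second. This number is
at most $q/4$ unless $n_j<64ne_j/(\lambda q)$, and such clusters together
contain at most $64nz$ indices. Every other index with at least $q$ rivals has
at least $q/2$ proper rivals.

Let $l$ be a proper rival of $i\in I_j$, and put $u=c_l''-c_j'$. By
\eqref{eq:sep} and the triangle inequality,
$\nrm u\ge\frac12\sqrt{\lambda/n_l}$. Hence $e_l/n_l\le\nrm u^2/4$, and the
definition of a rival gives $\langle X_i-c_j',u\rangle\ge\frac38\nrm u^2$. So,
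if $l$ is a proper rival of every index in $G\subset I_j$, then
\begin{equation}\label{eq:push}
\Big\|\sum_{i\in G}(X_i-c_j')\Big\|^2\ge\frac{\lambda|G|^2}{36\,n_l}.
\end{equation}

Fix $T\subset\{1,\dots,k\}$. For $j\notin T$ and $l\in T$, let $G_{jl}$ be the
set of $i\in I_j$ whose smallest proper rival in $T$ is $l$. Put
\[
N_l=\sum_{j\notin T}|G_{jl}|,\qquad T'=\{l\in T:\ N_l>288\,ne_l/\lambda\}.
\]
We construct a competing solution in three steps.

First, use the nuclei $c_j'$ for $j\notin T$ and $c_l''$ for $l\in T$, and keep
the clusters. By \eqref{eq:mean}, the sum of squares is at most $W+E$.

Second, toss an independent fair coin for each $l\in T'$. On heads, move all the
sets $G_{jl}$, $j\notin T$, to cluster $l$. This adds at most
$\sum_{l\in T'}N_le_l/n_l$.

Third, for $j\notin T$, replace $c_j'$ by the mean of the points that remain in
cluster $j$, if there are any. By \eqref{eq:mean}, this saves at least
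$\nrm{V_j}^2/n_j$, where $V_j$ is the sum of $X_i-c_j'$ over the remaining
points.

The final sum of squares is at least $W$, whatever the coins show. Thus
\[
\sum_{j\notin T}\frac{\nrm{V_j}^2}{n_j}\le E+\sum_{l\in T'}\frac{N_le_l}{n_l}
\le E+\frac\lambda{288\,n}\sum_{l\in T'}\frac{N_l^2}{n_l}.
\]
The average of $\nrm{V_j}^2$ over the coins is at least the variance of $V_j$,
which equals $\frac14\sum_{l\in T'}\nrm{\sum_{i\in G_{jl}}(X_i-c_j')}^2$. By
\eqref{eq:push} and the Cauchy--Schwarz inequality, the average of the left side
is therefore at least
\[
\frac\lambda{144}\sum_{l\in T'}\frac1{n_l}\sum_{j\notin T}
\frac{|G_{jl}|^2}{n_j}\ge\frac\lambda{144\,n}\sum_{l\in T'}\frac{N_l^2}{n_l}.
\]
Consequently $\sum_{l\in T'}N_l^2/n_l\le288\,nE/\lambda$. The Cauchy--Schwarz
inequality on $T'$ and the definition of $T'$ now give
\[
\sum_{l\in T}N_l\le\Big(\frac{288\,nE}\lambda\sum_{l\in T}n_l\Big)^{1/2}
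+\frac{288\,n}\lambda\sum_{l\in T}e_l .
\]

Finally, let $T$ contain each cluster independently with probability $1/(2q)$.
The right side has expectation at most $12n\sqrt z+144nz$. An index with at
least $q/2$ proper rivals is counted on the left with probability at least
$\frac12(1-e^{-1/4})>\frac1{10}$. The number of indices with at least $q$ rivals
is thus at most
\[
64nz+120n\sqrt z+1440nz\le400\,n\sqrt z . \qquad\qed
\]

\paragraph{Proof of Theorem~\ref{thm:main}, (iii) implies (ii).}
We split the sample at random into three blocks. Lemma~\ref{lem:stab} will show
that, given the points in two blocks, their clustering can be described by
$o(n)$ bits. The third block can then serve as a test sample, although it took
part in the clustering.

By Lemma~\ref{lem:emp} and (iii), almost surely
\begin{equation}\label{eq:small}
\Phi/n\to0,\qquad \Phi/\lambda^2\to0,\qquad k\le\Phi/\lambda=o(\sqrt n).
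\end{equation}
We work on this event. Call cluster $j$ \emph{large} if $n_j\ge\lambda$, and
\emph{small} otherwise. The small clusters contain at most $k\lambda=o(n)$
indices. Let $y_j$ be the value of $g_n$ on $A_j$.

Let $T_1,\dots,T_n$ be independent and uniform on $[0,1)$, and independent of
the data. Define the blocks
\[
B_b=\{i:(b-1)/3\le T_i<b/3\},\qquad b=1,2,3.
\]
Write $\PROB'$ and $\EXP'$ for probability and expectation given the data.

\medskip\noindent\emph{Step 1: subsample means.}
Retain each index independently with probability $u$. For a large cluster $j$,
let $\bar c_j$ be the mean of its retained points. Put $\bar c_j=c_j$ if there
are none, or if the cluster is small.

Let $W_j$ be the contribution of cluster $j$ to $W$. Given that $m\ge1$ of its
points are retained, $\nrm{\bar c_j-c_j}^2$ has mean at most $W_j/(n_jm)$.
Moreover $\EXP'\{\IND_{\{m\ge1\}}/m\}\le2\EXP'\{1/(m+1)\}\le2/(un_j)$. Hence
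\begin{equation}\label{eq:sub}
\EXP'\sum_jn_j\nrm{\bar c_j-c_j}^2\le\sum_{j\text{ large}}\frac{2W_j}{un_j}
\le\frac{2W}{u\lambda}.
\end{equation}

\medskip\noindent\emph{Step 2: recognizing the cells from two blocks at a time.}
Let $c_j^b$ be the point $\bar c_j$ obtained by retaining $B_b$. Put
\[
e_j=\Big\lceil\max_bn_j\nrm{c_j^b-c_j}^2\Big\rceil,\qquad E=\sum_je_j .
\]
By \eqref{eq:sub}, $\EXP'E\le k+18W/\lambda\le18\Phi/\lambda$. So
$E/\lambda\to0$ in $\PROB'$-probability. The probability that some block misses
some large cluster is at most $3k(2/3)^\lambda\to0$. We may therefore restrict
attention to outcomes in which $E\le\lambda/16$ and every block meets every
large cluster.

For $a\in\{1,2,3\}$ and large $j$, let $U_j^a$ be the set of $x\in\HH$ such that
\[
\nrm{x-c_j^b}<\tfrac12\qquad\text{and}\qquad
\nrm{x-c_j^b}^2<\nrm{x-c_l^{b'}}^2-e_l/n_l
\]
for all $b,b'\ne a$ (possibly equal) and all large $l\ne j$. Put
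$U^a=\bigcup_jU_j^a$. We claim that
\begin{equation}\label{eq:cert}
U_j^a\cap U^1\cap U^2\cap U^3\subset A_j .
\end{equation}
For any $a$ and $a'$, there is a block $b$ different from both. Comparing the
distances to $c_j^b$ and $c_l^b$ shows that $U_j^a\cap U_l^{a'}=\emptyset$ for
$l\ne j$. So a point $x$ in the left side of \eqref{eq:cert} belongs to
$U_j^1\cap U_j^2\cap U_j^3$, and the defining inequalities hold for all nine
pairs $(b,b')$. For every large $l$,
\[
\nrm{x-c_l}^2=\sum_{b=1}^3\frac{|I_l\cap B_b|}{n_l}
\Big(\nrm{x-c_l^b}^2-\nrm{c_l^b-c_l}^2\Big).
\]
Therefore, for large $l\ne j$,
\[
\nrm{x-c_j}^2\le\max_b\nrm{x-c_j^b}^2<\min_{b'}\nrm{x-c_l^{b'}}^2-e_l/n_l
\le\nrm{x-c_l}^2 .
\]
For small $l$, \eqref{eq:sep} gives $\nrm{c_l-c_j}>1$, whereas
$\nrm{x-c_j}<1/2$. So $c_j$ is the nucleus nearest to $x$, which proves
\eqref{eq:cert}.

Call $i\in I_j$ \emph{good} if $j$ is large, $\nrm{X_i-c_j}<1/4$, and $i$ has no
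rival for any of the nine choices $c'=c^b$, $c''=c^{b'}$. Since
$e_j/n_j\le1/16$ for large $j$, a good index satisfies $X_i\in U_j^a$ for all
$a$. By Lemma~\ref{lem:stab} with $q=1$, the number of indices that are not good
is at most
\begin{equation}\label{eq:bad}
k\lambda+16W+3600\,n\sqrt{E/\lambda},
\end{equation}
which is $o(n)$ in $\PROB'$-probability.

\medskip\noindent\emph{Step 3: a short description of the clustering.}
Take $a=3$. The other two cases follow by shifting the $T_i$ modulo $1$. Visit
the indices outside $B_3$ in increasing order of $T_i$. As in the sequential
procedure of \citet{MacQueen}, keep the running mean of each large cluster that
has already appeared.

Suppose that $i$ belongs to such a cluster. Sort the running means by their
distance to $X_i$, breaking ties by order of first appearance, and let $r_i$ be
the rank of the cluster of $i$. Put $r_i=1$ for all other indices.

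For $u<2/3$, let $\bar c_j$ be obtained by retaining the indices with $T_i<u$.
Let $R_i(u)$ be the number of rivals of $i$ when $c'=c''=\bar c$ and the numbers
$n_j\nrm{\bar c_j-c_j}^2$ play the role of $e_j$. If $T_i<2/3$, then
$r_i\le1+R_i(T_i)$.

The law of $R_i(T_i)$ given $T_i=u$ is the law of $R_i(u)$ given $T_i\ge u$, and
the latter event has probability at least $1/3$. Also
$\log(1+R)\le\sum_{q=1}^R1/q$. By Lemma~\ref{lem:stab}, \eqref{eq:sub} and
Jensen's inequality,
\begin{align}
\EXP'\sum_i\log r_i
&\le3\int_0^{2/3}\sum_{q\ge1}\frac1q\,\EXP'\#\{i:R_i(u)\ge q\}\,du\notag\\
&\le1200\,n\sum_{q\ge1}q^{-3/2}\int_0^1\sqrt{\frac{2W}{u\lambda^2}}\,du=o(n).
\label{eq:code}
\end{align}

The \emph{description} for block $a$ consists of:
\begin{enumerate}
\item[(a)] the set of indices outside $B_a$ that belong to small clusters;
\item[(b)] the set of indices at which a large cluster first appears;
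\item[(c)] the sequence $r_1,\dots,r_n$;
\item[(d)] the triples $(y_j,n_j,e_j)$ of the large clusters, in order of first
appearance.
\end{enumerate}
Given the description, the $T_i$, and the points $X_i$ with $i\notin B_a$, we
can repeat the visit. This recovers $I_j\setminus B_a$ for every large $j$, and
hence the sets
\[
U^a\times\Y\qquad\text{and}\qquad Z^a=\bigcup_{j\text{ large}}U_j^a\times\{y_j\}.
\]

Call a description \emph{$\theta$-short} if the set (a) has at most $\theta n$
elements, the set (b) has at most $n^{2/3}$ elements,
$\sum_i\log r_i\le\theta n$, and all the $n_j$ and $e_j$ are at most $n$. By
\eqref{eq:small} and \eqref{eq:code}, for each $\theta>0$ the three actual
descriptions are $\theta$-short with $\PROB'$-probability tending to one.

For $s>1$, the number of sequences of $n$ positive integers with
$\sum_i\log r_i\le\theta n$ is at most $e^{s\theta n}\zeta(s)^n$, where
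$\zeta(s)=\sum_{r\ge1}r^{-s}$. So, for $\theta\le1/2$, the number of
$\theta$-short descriptions is at most
\[
(e/\theta)^{\theta n}\,e^{s\theta n}\zeta(s)^n\,\big(M(n+1)^3\big)^{n^{2/3}}.
\]
Fix $\delta>0$. Choosing first $s$ large and then $\theta$ small makes this at
most $e^{\delta^2n/4}$ for large $n$.

\medskip\noindent\emph{Step 4: testing on the remaining block.}
Fix $a$, and condition on the $T_i$ and on the data outside $B_a$. Run the
reconstruction on \emph{every} $\theta$-short description, discarding those for
which it is undefined. This gives at most $2e^{\delta^2n/4}$ subsets of
$\HH\times\Y$, none of which depends on the data in $B_a$.

Let $\mathcal E_n$ be the event that all blocks have at least $n/4$ elements and
that, for some $a$, the empirical measure on $B_a$ of one of these sets exceeds
its $\nu$-measure by more than $\delta$. Hoeffding's inequality gives
$\PROB(\mathcal E_n)\le6e^{-\delta^2n/4}$ for large $n$. This is summable, so
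$\PROB'(\mathcal E_n)\to0$ a.s.

Thus, almost surely, for all large $n$ there are values of $T_1,\dots,T_n$ with
the following properties. The restrictions of Step~2 hold, all blocks have at
least $n/4$ elements, the three descriptions are $\theta$-short, the quantity
\eqref{eq:bad} is at most $\delta n$, and $\mathcal E_n$ does not occur.

For these values, at most a fraction $4\delta$ of each block fails to be good.
Hence $\mu(U^a)\ge1-5\delta$ for all $a$. On some block $a$, the empirical error
of $g_n$ is at most $L_n(g_n)$, and for this block
\[
\nu(Z^a)\ge1-L_n(g_n)-5\delta .
\]
By \eqref{eq:cert}, $g_n(x)=y$ whenever $(x,y)\in Z^a$ and $x\in U^{a'}$ for
both $a'\ne a$. It follows that $L(g_n)\le L_n(g_n)+15\delta$. Since $\delta$
was arbitrary, Lemma~\ref{lem:emp} completes the proof. \qed

\medskip
For doubling sets we use a description of the individual cells. Its first part
is an exchange argument of the kind used in quantization theory \citep{GLP}. Its
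second part moves a group of points, where Hartigan's method moves a single
point; see \citet{TV} for the gap that single moves create between clusters.

\begin{lemma}\label{lem:cell}
Let $K$ be doubling with constant $\Lambda$, and fix a cluster $j$ of either
rule. Let $d_1(x)=\nrm{x-c_j}$, and let $d_2(x)$ be the distance from $x$ to the
set of the other nuclei. Put $r=d_2(c_j)$, with $r=\infty$ if $k=1$, and let
$I=\{i\in I_j:X_i\in K\}$.
\begin{enumerate}
\item[(a)] For $t>0$, we have
$\#\{i\in I:d_1(X_i)>t\}\le2\Lambda n_jr^2/t^2$. For the penalized rule, this
number is also at most $2\Lambda\lambda/t^2$.
\item[(b)] For $k\ge2$ and $0<t\le r/2$, we have
$\#\{i\in I:d_2(X_i)-d_1(X_i)\le t\}\le86\Lambda n_jt/r$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:cell}.}
For $\rho>0$, the indices $i\in I$ with $\rho\le d_1(X_i)<2\rho$ can be divided
into $\Lambda$ groups, each with points of diameter at most $\rho/4$. Let $G$ be
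a nonempty subset of one group.

(a) Suppose $k\ge2$. Deleting $c_j$ and assigning its cluster to the nucleus
nearest to $c_j$ costs $n_jr^2$. A new nucleus at a point of $G$ then saves at
least $\frac{15}{16}|G|\rho^2$. So $|G|\le\frac{16}{15}n_jr^2/\rho^2$. For the
penalized rule, with any $k$, adding the new nucleus without deleting $c_j$
gives $|G|\le\frac{16}{15}\lambda/\rho^2$. Sum over the groups and over
$\rho=2^mt$, $m\ge0$.

(b) Since $d_1+d_2\ge r$, the points to be counted have $d_1\ge r/4$. Let
$\rho\ge r/4$, and let $G$ consist of such points. Their mean is at distance at
least $3\rho/4$ from $c_j$, so $G\ne I_j$. Moving each of them to its nearest
other nucleus costs at most $|G|t(4\rho+t)\le6|G|t\rho$. By \eqref{eq:mean},
recomputing the mean of $I_j\setminus G$ then saves at least
$\frac9{16}|G|^2\rho^2/n_j$. Hence $|G|\le\frac{32}3n_jt/\rho$. Sum over the
groups and over $\rho=2^mr/4$, $m\ge0$. \qed

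\paragraph{Proof of Theorem~\ref{thm:doubling}.}
In both cases $k/n\to0$ a.s.; for the penalized rule this follows from
$k\le\Phi$. If $k=1$, then $g_n$ is constant, and $L(g)-L_n(g)\to0$ a.s.\ for
each constant $g$. So we may assume $k\ge2$.

Fix $0<\delta<1$. A finite union of doubling sets is doubling, so there is a
doubling set $K$ with $\mu(K)>1-\delta$. Let $\Lambda$ be its constant, and put
$\gamma=\delta/(88\Lambda)$. By Lemma~\ref{lem:cell}, all but at most
$\delta n_j$ of the points of cluster $j$ that lie in $K$ satisfy
\[
d_1\le r/\gamma\qquad\text{and}\qquad d_2-d_1>\gamma r .
\]
By the doubling property, these points can be covered by at most $N$ closed
balls, centered at distinct points among them, with rational radii at most
$\gamma r/2$. The number $N$ depends only on $\Lambda$ and $\delta$. Each ball
lies in $A_j$, because $d_2-d_1$ is $2$-Lipschitz.

Let $\mathcal Z$ be the class of sets $\bigcup_{q=1}^mS_q\times\{y_q\}$ with
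$m\le\theta n$, where the $S_q$ are closed balls with rational radii, centered
at distinct sample points, and no point of $\HH$ lies in more than $N$ of them.
For every $\theta>0$, almost surely for large $n$, the balls found above give a
set $Z\in\mathcal Z$ such that
\[
Z\subset\{(x,y):g_n(x)=y\}\qquad\text{and}\qquad
\nu_n(Z)\ge1-L_n(g_n)-2\delta,
\]
where $\nu_n$ is the empirical measure.

Add an independent sample of size $n$, and enlarge $\mathcal Z$ by allowing
centers in the pooled sample. The enlarged class is invariant under permutations
of the pooled sample. The trace of a member on this sample is determined by the
centers, the labels, and the number of pooled points in each ball. These numbers
sum to at most $2nN$. So the number of traces is at most
\[
\sum_{m\le\theta n}\binom{2n}mM^m\binom{2nN+m}m\le e^{\delta^2n/16}
\]
for small $\theta$ and large $n$. Symmetrization and Hoeffding's inequality give
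\[
\PROB\{\nu_n(Z)-\nu(Z)>\delta\text{ for some }Z\in\mathcal Z\}
\le2e^{\delta^2n/16}e^{-\delta^2n/8}.
\]
By the Borel--Cantelli lemma, almost surely $L(g_n)\le L_n(g_n)+3\delta$ for
large $n$. Lemma~\ref{lem:emp} completes the proof. \qed

\section{Proofs of inconsistency}

We construct finite configurations that mislead the rule at one sample size, and
then nest them. Counterexamples with infinitely many scales are also used for
nearest neighbor rules \citep{CG}.

We need one fact about optimal partitions: equal sample points lie in the same
part, provided that the criterion is penalized or the optimal sum of squares is
positive. Indeed, different parts have different means, since otherwise merging
them would save $\lambda$ or free a nucleus. If copies of $x$ lay in two parts,
both means would be nearest to $x$, so neither would equal $x$. Moving one copy
to the other part and recomputing the means would then lower the sum of squares.

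Call a distribution \emph{elementary} if $X$ has finitely many atoms, each of
which carries a single label, $1$ or $2$. An \emph{$(\eta,\delta)$-refinement}
of it is an elementary distribution obtained as follows. The atoms with label
$2$ are kept. The mass of each atom $v$ with label $1$ is spread over finitely
many points within distance $\eta$ of $v$, and at most a fraction $\delta$ of it
receives label $2$. We call these points the \emph{offspring} of $v$.

A sample from an elementary distribution is \emph{$\beta$-misleading} if every
optimal partition has the following property. At least a fraction $\beta$ of the
mass with label $1$ lies at atoms that are strictly closer to the mean of some
part containing only label $2$ than to the mean of any part containing label
$1$.

\begin{lemma}\label{lem:nest}
Fix either rule and $\beta>0$. Suppose that, for every elementary distribution
and all $\eta,\delta>0$, there are arbitrarily large $n$ with the following
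property: for some $(\eta,\delta)$-refinement, a sample of size $n$ is
$\beta$-misleading with probability at least $1-\delta$. Then, for every
$\delta_0>0$, there is a compactly supported distribution with $L^*=0$ and
\[
\limsup_n\EXP\{L(g_n)\}\ge\beta(1-\delta_0).
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:nest}.}
Start from a point mass $\nu^0$ with label $1$. For $t=1,2,\dots$, apply the
hypothesis to $\nu^{t-1}$ with parameters $\eta_t$ and $\delta_t$. This gives a
refinement $\nu^t$ and a sample size $n(t)>n(t-1)$.

There are only finitely many samples of size $n(t)$ from $\nu^t$, and finitely
many partitions of each. By continuity, there is $\eta_t'>0$ with two
properties. If all points are moved by at most $\eta_t'$, then every optimal
partition of the moved sample is optimal for the original one. Also, the strict
inequalities in the definition of a misleading sample persist under such moves.
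We take $\eta_t'$ smaller than $1/t$ and than a third of the least distance
between atoms of $\nu^t$. The later parameters are chosen after $\nu^t$, so we
can arrange that, for all $t$,
\[
\sum_{t'>t}\eta_{t'}\le\eta_t',\qquad
\sum_{t'>t}\delta_{t'}\le\frac1{t\,n(t)},\qquad
\sum_{t'\ge1}\delta_{t'}\le\delta_0 .
\]

Couple the pairs $(X^t,Y^t)\sim\nu^t$ through the refinements. They converge to
a pair $(X,Y)$ with $\nrm{X-X^t}\le\eta_t'$ and
$\PROB\{Y\ne Y^t\}\le1/(t\,n(t))$. So $X$ has compact support. It determines
every $X^t$, and hence $Y$, so $L^*=0$.

With probability at least $1-\delta_t-1/t$, the sample of size $n(t)$ from
$\nu^t$ is misleading and has the same labels as the coupled sample of $(X,Y)$.
In that case $L(g_{n(t)})\ge\beta(1-\delta_0)-1/t$. \qed

\paragraph{Proof of Theorem~\ref{thm:fixed}.}
If $k_n\le m$ infinitely often, take $m+1$ collinear atoms with alternating
labels. The cells are convex, so one atom is misclassified for each such $n$.

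Now let $k_n\to\infty$. We verify the hypothesis of Lemma~\ref{lem:nest} for
every $\beta<1$. Choose $G$ with $4/(G+4)\le\delta$, then $n$ large, then $N$
large, and finally $r>0$ small. Let $u_1,\dots,u_G,w_1,\dots,w_N$ be
orthonormal. For an atom $v$ with label $1$ and mass $p$, put $s=np/(G+4)$ and
$a=1/(2s)$. Leave the mass $4p/(G+4)$ at $v$, now with label $2$. Spread the
rest uniformly, with label $1$, over the points
\[
v+r(\sqrt a\,u_g+w_i),\qquad 1\le g\le G,\quad 1\le i\le N .
\]
The points with the same $v$ and $g$ form a \emph{group}.

With probability at least $1-\delta$, the following holds for every $v$. The
sample contains more than $2s$ copies of $v$. Each group contains at least one
and fewer than $2s$ sample points. No index $i$ occurs twice. We show that every
part of an optimal partition then lies within one group or consists of copies of
one atom with label $2$.

This is clear if the optimal sum of squares is zero, so assume that it is
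positive. Let $m$ be the number of distinct sample points with label $2$. Both
$m$ and the number of groups are bounded independently of $n$ and $N$, so we may
assume that $k_n$ exceeds their sum. As $r$ is small, no part mixes points that
come from different atoms of the original distribution.

Consider a part with $h$ copies of $v$ and $o_g$ points of group $g$, and put
$o=\sum_go_g$. Its sum of squares, divided by $r^2$, is
\[
o(1+a)-\frac{o+a\sum_go_g^2}{o+h}\ \ge\ o+\frac{o(ah-1)}{o+h},
\]
with equality exactly when at most one $o_g$ is nonzero. Since equal points
share a part, either $h=0$ or $ah>1$. If $h=0$, the right side is $o-1$. If
$ah>1$, it is at least $o$, with equality only for $o=0$.

At most $k_n-m$ parts avoid label $2$. So the total is at least the number of
sample points with label $1$, minus $k_n-m$. This bound is attained by isolating
the $m$ atoms with label $2$ and dividing the groups into $k_n-m$ parts.
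Equality must therefore hold for every part, which proves the claim.

Now take an atom of group $g$ whose index $i$ does not occur in the sample. In
units of $r^2$, its squared distance to $v$ is $1+a$. Its squared distance to
the mean of $o$ sample points from one group of $v$ is at least $1+1/o>1+a$. The
other means are farther away because $r$ is small. So the sample is
$(1-n/N)$-misleading. \qed

\paragraph{Proof of Theorem~\ref{thm:main}, remaining implications.}
Clearly (ii) implies (i). If $\lambda_n\ge cn$ infinitely often, take two atoms
with different labels at a distance less than $\sqrt c$. For each such $n$ the
rule uses a single nucleus, so it is not consistent.

Suppose now that $\lambda_n/\sqrt n\to0$ along a subsequence, and let
$n\to\infty$ along it. We verify the hypothesis of Lemma~\ref{lem:nest} with
$\beta=1/2000$.

\medskip\noindent\emph{The refinement.}
Put $N=\lceil\sqrt n\,\rceil$ and $G=\lceil4/\delta\rceil N$, and let
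$u_1,\dots,u_G,w_1,\dots,w_N$ be orthonormal. For an atom $v$ with label $1$ and
mass $p$, put
\[
s=\frac{np}{1001G+4000N},\qquad r^2=\frac{\lambda_n}{4s}.
\]
Then $s$ is of order $\sqrt n$, $s\le N/4000$, and $r\to0$. The offspring of $v$
are the points $v+rx$, with $x$ as follows.
\begin{center}
\begin{tabular}{llcc}
 & $x$ & label & mass\\ \hline
row anchors & $u_g$ & 1 & $1000s/n$\\
column anchors & $w_i$ & 2 & $4000s/n$\\
entries & $u_g+w_i$ & 1 & $s/(Nn)$
\end{tabular}
\end{center}
For large $n$ this is an $(\eta,\delta)$-refinement. In the coordinates $x$, the
penalty is $4s$. Each entry is equidistant from its row anchor and its column
anchor. We show that the sampled entries all join their rows, while the other
entries are assigned to their columns.

\medskip\noindent\emph{The typical sample.}
Let $m_{gi}$ be the number of sample copies of $u_g+w_i$, and put
$o_g=\sum_im_{gi}$ and $Q_g=\sum_im_{gi}^2$. With probability tending to one,
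the following hold for all $v$, $g$ and $i$:
\begin{itemize}
\item $u_g$ occurs between $900s$ and $1100s$ times;
\item $w_i$ occurs at least $3000s$ times;
\item $1\le o_g\le2s$ and $Q_g\le4s$.
\end{itemize}
Moreover, each original atom with label $2$ occurs at least half as often as
expected.

Except for the bound on $Q_g$, these statements follow from Chernoff's
inequality and a union bound. The same argument gives $\max m_{gi}\le n^{1/8}$
with probability tending to one. Given $o_g\le2s$, the columns of the $o_g$
entries are independent and uniform. The sum $\sum_i\min(m_{gi},n^{1/8})^2$ then
has mean at most $o_g+o_g^2/N\le3s$. It changes by at most $2n^{1/8}$ when one
entry changes its column. By the bounded differences inequality, it exceeds $4s$
with probability at most $\exp(-s/(4n^{1/4}))$. A union bound gives the bound on
$Q_g$.

\medskip\noindent\emph{The optimal partition.}
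Fix such a sample and an optimal partition. An atom that occurs $m$ times is
within distance $\sqrt{\lambda_n/m}$ of a mean, since otherwise we could add a
nucleus there. So every sample point is within distance $o(1)$ of the mean of
its part. For large $n$, no part mixes points that come from different original
atoms, and we may treat the offspring of each $v$ separately.

In the coordinates $x$, every anchor is within $\sqrt{4s/(900s)}=1/15$ of its
mean. Hence every entry is within $16/15$ of its mean. Different anchors are at
distance $\sqrt2$, so they lie in different parts. An entry is at distance
$\sqrt3$ from every anchor other than its own two, so it cannot share a part
with such an anchor.

Consider a part $I$ that contains $o$ entries, and let $Q$ be the sum of the
squared multiplicities of its distinct entries. Let $D$ be the number of ordered
pairs of orthogonal points in $I$. All inner products are $0$, $1$ or $2$, and
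the value $2$ occurs exactly for equal entries. So the sum of squares of $I$ is
\[
|I|+o-\frac1{|I|}\sum_{x,x'\in I}\langle x,x'\rangle=o+\frac{D-Q}{|I|}.
\]
If $I$ contains an anchor, then $D=0$. If it does not, then
$Q/|I|\le\max m_{gi}\le2s$, which is less than the penalty. The terms $o$ and
the penalties of the $G+N$ anchored parts have a fixed total. Up to this
constant, the criterion is
\begin{equation}\label{eq:crit}
-\sum_{I\text{ anchored}}\frac Q{|I|}
\;+\;\text{a positive term for each part without an anchor}.
\end{equation}

Compare this with the partition that puts every entry with its row anchor. Let
$b_g$ be the size of the part of $u_g$ in that partition. Then
$900s\le b_g\le1102s$, so $Q_g\le b_g/2$.

Suppose that $m$ entries, whose squared multiplicities sum to $q\ge m$, are
taken out of row $g$. Its term $Q/|I|$ decreases by
\[
\frac{Q_g}{b_g}-\frac{Q_g-q}{b_g-m}=\frac{b_gq-Q_gm}{b_g(b_g-m)}
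\ge\frac q{2b_g}\ge\frac q{2204\,s}.
\]
The same entries contribute at most $q/(3000s)$ to the terms of the column
anchors. So \eqref{eq:crit} is minimal only when every sampled entry is with its
row anchor.

\medskip\noindent\emph{The unsampled entries.}
Each $w_i$ is now the mean of a part containing only label $2$. An entry
$u_g+w_i$ with $m_{gi}=0$ is at squared distance $1$ from $w_i$. Its squared
distance to the mean of row $g$ is $1+Q_g/b_g^2>1$, and its squared distance to
the mean of any other row is at least $2$. These entries carry at least a
fraction
\[
\frac1{1001}\Big(1-\frac{2s}N\Big)\ge\frac1{2000}
\]
of the mass with label $1$. The sample is therefore $(1/2000)$-misleading, and
Lemma~\ref{lem:nest} applies. \qed

\section{Proof of convergence rates}

\paragraph{Proof of Theorem~\ref{thm:rate}.}
The constants $c,C>0$ depend only on the parameters listed in the theorem. Fix
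$x$, and put $\eps=\eps_n(x)$ and
$\xi=\max_y|\tilde P_{n,y}(x)-P_y(x)|$. We first show that
\begin{equation}\label{eq:subg}
\PROB\{\xi\ge t\}\le Ce^{-ct^2/\eps^2},\qquad t>0 .
\end{equation}
We may assume $t\le1$. By right continuity, $n\mu(S_{x,\eps})\ge\eps^{-2}$. By
Chernoff's inequality, $S_{x,\eps}$ contains at least $1/(2\eps^2)$ sample
points, except with probability at most
$e^{-1/(8\eps^2)}\le e^{-t^2/(8\eps^2)}$. Assume that it does, and let
$x\in A_j$.

We have $\nrm{x-c_j}\le3\eps$. Otherwise a new nucleus at $x$ would save more
than $3\eps^2$ for each sample point in $S_{x,\eps}$, and so more than
$\lambda=1$ in total.

Next we bound $n_j$ from below. If another nucleus lies within $8\eps$ of $c_j$,
then \eqref{eq:sep} gives $n_j\ge1/(64\eps^2)$. If not, then
$S_{x,\eps}\subset S_{c_j,4\eps}\subset A_j$, and the same bound holds. By
Lemma~\ref{lem:cell}(a),
\[
\frac1{n_j}\sum_{i\in I_j}\nrm{X_i-c_j}
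\le\int_0^\infty\min\Big(1,\frac{2\Lambda}{n_ju^2}\Big)du
=2\sqrt{\frac{2\Lambda}{n_j}}\le16\sqrt{2\Lambda}\,\eps .
\]
The cells do not depend on the labels. So, given $X_1,\dots,X_n$, the estimate
$\tilde P_{n,y}(x)$ is an average of at least $1/(64\eps^2)$ independent
indicators, and its mean is within $C\eps$ of $P_y(x)$. Hoeffding's inequality
now gives \eqref{eq:subg}.

The difference $P_{g^*(x)}(x)-P_{g_n(x)}(x)$ is at most $\min(2\xi,1)$, and it
is either zero or at least $\Delta(x)$. Integrating \eqref{eq:subg} therefore
yields
\[
\EXP\{L(g_n)\}-L^*\le C\int\min\Big(1,\,
\eps_n(x)\,e^{-c\Delta(x)^2/\eps_n(x)^2}\Big)\mu(dx).
\]
On $\{\eps_n\le\tau\}$ the integrand is at most
$\tau e^{-c\Delta(x)^2/\tau^2}$, whose integral is at most $C\tau^{1+\alpha}$ by
\eqref{eq:margin}. Elsewhere it is at most $\min(\eps_n(x),1)$. \qed

\end{document}
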